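\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Exact efficiencies of empirical phi-divergence tests at degenerate alternatives of the logistic regression model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how far an empirical phi-divergence test can improve on the empirical likelihood ratio test of a simple hypothesis in logistic regression. The covariates have a positive density with tails of type $\exp(-|z|^\nu)$, $\nu\ge1$, and the alternative belongs to an explicit set that we call degenerate. Without intercept, this set is open and nonempty, and it contains every alternative if the null coefficients are zero. Tests are compared by the logarithms of their exact $p$-values. We show that no Schur-convex function of the empirical likelihood weights is more than twice as efficient as the empirical likelihood ratio. All these tests have zero Bahadur slope, whereas the score test does not. The power divergence of order $a$ has efficiency $1-a$ for $-1<a\le0$, $1/(1+a)$ for $0\le a\le\nu$, and $0$ for $a>\nu$, so the factor two is sharp. For Gaussian covariates the order $a=-1$ attains it, and we find the asymptotic sample size needed for a given power as the level tends to zero.
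\end{abstract}

\section{Introduction}

The empirical likelihood ratio test (ELRT) \cite{owe01,qila94} rejects a hypothesis when the empirical likelihood weights are far from uniform in Kullback--Leibler divergence. Following \cite{bamapa15}, Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo \cite{fel21} measure this distance by an arbitrary phi-divergence in the logistic regression model. They prove that all the resulting statistics have a chi-square limit, and they propose approximations to the power and the sample size that depend on $\phi$. This raises the question of how much power can be gained by the choice of $\phi$.

Earlier comparisons at small significance levels favor the likelihood ratio. For multinomial tests of uniformity it is more Bahadur efficient than power divergences of higher order \cite{quro85,hava08}. For nonparametric moment hypotheses, the ELRT has large deviation optimality properties under suitable restrictions \cite{kit01,kisash12,ots10}, which concern exponents proportional to the sample size $n$. On the other hand, empirical likelihood is known to behave irregularly when an unbounded estimating function is misspecified \cite{sch07}. The closest work is that of Ghosh and Chaudhuri \cite{ghch19}. They consider a scalar estimating function with mean $\mu\ne0$ and sample extremes close to $\pm M_n$. They show that one observation receives a weight of about $|\mu|/M_n$, and that the ELRT statistic is about $2n|\mu|/M_n$. Theorem \ref{th:alt} and Theorem \ref{th:gauss}(a) below are multivariate logistic versions of their discovery.

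The size of a statistic under the alternative does not determine its efficiency, because the same concentration of weight can occur as a rare event under the null hypothesis. In this paper we compute the probability of that event on the logarithmic scale. Under conditions {\bf A1} and {\bf A2} below, this gives an explicit efficiency formula (Theorem \ref{th:eff}), according to which some divergences do beat the ELRT. Our main result (Theorem \ref{th:bound}) is that, under the same conditions, the gain is at most a factor two. This remains true for $(h,\phi)$-divergences, for divergences that change with $n$, and for any statistic that increases as the weights become less uniform.

Let us fix the notation. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\R^q\times\{0,1\}$, where
\[
P_\beta(Y=1\mid X)=\pi(X^T\beta),\qquad \pi(\eta)=1/(1+e^{-\eta}).
\]
Either $X=Z$ or $X=(1,Z^T)^T$, where $Z\in\R^d$, $d\ge1$ is fixed, and the law of $Z$ does not depend on $\beta$. We identify $\R^d$ with the vectors of $\R^q$ whose intercept coordinate, if there is one, is zero. The projection of a vector on $\R^d$ is its \emph{slope part}. We test $H_0:\beta=\beta_0$, and write $P_0$ and $P_*$ for the laws under $\beta_0$ and under a fixed alternative $\beta^*$. Put
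\[
g=X\bigl(Y-\pi(X^T\beta_0)\bigr),\qquad V=E_0[gg^T],\qquad \mu=E_*[g].
\]
The sample values of $g$ are $g_1,\dots,g_n$, and their mean is $\bar g$.

If $0$ is interior to the convex hull of the $g_i$, the concave function $z\mapsto\sum_i\log(1+z^Tg_i)$ has a unique maximizer $t$ \cite{owe01}. Otherwise we set every test statistic equal to $+\infty$. Write
\[
\gamma_i=t^Tg_i,\qquad w_i=1+\gamma_i,\qquad p_i=\frac1{nw_i}.
\]
Then $\sum_i g_i/w_i=0$. It follows that the weights $p_i$ add up to one, that $w_i\ge1/n$, and that
\begin{equation}\label{W}
W_n:=\sum_{i=1}^n\frac{\gamma_i^2}{w_i}=\sum_{i=1}^n\gamma_i=n\,t^T\bar g .
\end{equation}
Let $\phi$ be convex and twice differentiable on $(0,\infty)$, normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. The statistics of \cite{fel21} are
\[
T_n^\phi=2\sum_{i=1}^n\frac{\phi(w_i)}{w_i},
\]
and $\phi(w)=w\log w-w+1$ gives the ELRT statistic $2\sum_i\log w_i$. We put
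\[
c=\lim_{w\downarrow0}\phi(w)\in(0,\infty].
\]

Let $b$ be the slope part of $\beta_0$. Define the cone $\HH=\{v\in\R^d:b^Tv<0\}$ if $b\ne0$, and $\HH=\R^d\setminus\{0\}$ if $b=0$. Our conditions are the following.
\begin{itemize}
\item {\bf A1.} For some $\nu\ge1$ and $C>0$, the vector $Z$ has a density $f$ with
\[
C^{-1}e^{-C|z|^\nu}\le f(z)\le Ce^{-|z|^\nu/C},\qquad z\in\R^d .
\]
\item {\bf A2.} The alternative is \emph{degenerate}, meaning that $-\mu\in\HH$.
\end{itemize}

Nonsingular Gaussian laws and their finite mixtures satisfy {\bf A1} with $\nu=2$. Without intercept, {\bf A2} defines an open set of alternatives. Since $\pi$ is increasing, this set contains $\lambda\beta_0$ for all $\lambda>1$ if $\beta_0\ne0$, and it contains every $\beta^*\neq0$ if $\beta_0=0$. With an intercept, {\bf A2} also requires $P_*(Y=1)=P_0(Y=1)$. An example is Model 1 of \cite{fel21}, where $Z$ is standard normal and $\beta_0=(0,4.36)^T$, against any larger slope with zero intercept.

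The paper is organized as follows. Section 2 obtains the null tails, the efficiencies and the general bound. Section 3 treats Gaussian covariates, and Section 4 contains the conclusions.

\section{Efficiency of empirical phi-divergence test statistics}

We compare tests in the manner of Bahadur \cite{bah67}.

\begin{definition}
The attained level $L_n(S)$ of a statistic $S_n$ is $P_0(S_n\ge s)$, evaluated at the observed value $s$ of $S_n$. The efficiency of $S_n$ is the limit in $P_*$-probability of $\log L_n(S)/\log L_n(\mathrm{ELRT})$, when it exists.
\end{definition}

Thus every test is calibrated exactly, using the true law of $Z$. A calibration that is valid over a larger class of covariate laws can only increase the attained level, so our lower bounds on $L_n$ apply to it too.

Recall that a probability vector $\tilde p$ \emph{majorizes} a probability vector $p$ of the same length $n$ if and only if
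\begin{equation}\label{maj}
\sum_i(n\tilde p_i-h)_+\ge\sum_i(np_i-h)_+\qquad\text{for all }h\in\R ;
\end{equation}
see \cite{maolar11}. A function is \emph{Schur-convex} if it is nondecreasing for this order. In particular, $\sum_i\psi(p_i)$ is Schur-convex for every convex $\psi$.

\begin{definition}
A statistic is monotone if it equals $F_n(p_1,\dots,p_n)$ for a measurable Schur-convex function $F_n$, which may depend on $n$ in any way.
\end{definition}

Since $\xi\mapsto\xi\phi(1/\xi)$ is convex, every $T_n^\phi$ is monotone. So is every nondecreasing function of one or several of them, including the $(h,\phi)$-divergence statistics of \cite{fel21}.

Below, $C$ and $\kappa$ are positive constants that do not depend on $n$ and may change from line to line. We put
\[
r_n=(\log n)^{-1/\nu}.
\]
The first lemma shows that $g$ can be large in every direction of $\HH$, and the second controls the multiplier.

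\begin{lemma}\label{far}
Assume {\bf A1} and let $\beta\in\{\beta_0,\beta^*\}$. There is $C_1$ such that, for each $v\in\HH$ and all sufficiently large $M$,
\[
P_\beta(|g-Mv|\le3)\ge\exp(-C_1M^\nu|v|^\nu).
\]
\end{lemma}

\begin{proof}
If $b\ne0$, consider the event $\{Y=1,\ |Z-Mv|\le1\}$. On it, $|X-Mv|\le2$ and $X^T\beta_0\le Mb^Tv+C$. Hence $|g-X|=|X|\pi(X^T\beta_0)\le1$ for large $M$. If $b=0$, then $g=\omega_1X$ on $\{Y=1\}$ for a constant $\omega_1\in(0,1)$, and we use the event $\{Y=1,\ |Z-Mv/\omega_1|\le1\}$. In both cases the bound follows from {\bf A1}, from $P_\beta(Y=1\mid X)\ge\frac12e^{-|\beta||X|}$ and from $\nu\ge1$.
\end{proof}

\begin{lemma}\label{mult}
Assume {\bf A1} and let $\beta\in\{\beta_0,\beta^*\}$. Outside an event of $P_\beta$-probability $O(e^{-\kappa n})$, the multiplier $t$ exists, $|t|\le C\min(1,|\bar g|)$, and the eigenvalues of $\widehat V=n^{-1}\sum_ig_ig_i^T$ are at least $1/C$.
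\end{lemma}

\begin{proof}
Every unit vector $u$ has $P_\beta(u^Tg<0)>0$. By compactness, the unit sphere is covered by finitely many open sets with the following property: on some event of positive probability, $u^Tg\le-\kappa$ for all $u$ in the set. Apply Hoeffding's inequality to these events and decrease $\kappa$. Outside an exponentially unlikely event, every unit $u$ then satisfies $u^Tg_i\le-\kappa$ for at least $\kappa n$ indices.

Hence $t$ exists and $u^T\widehat Vu\ge\kappa^3$. If $t\neq 0$, take $u=t/|t|$. Positivity of the $w_i$ gives $\kappa|t|<1$, and \eqref{W} gives $\kappa^3n|t|^2\le W_n\le n|t||\bar g|$.
\end{proof}

\subsection{Tails under the null hypothesis}

In this subsection we fix $\lambda>0$ and write
\[
\eps=\lambda r_n,\qquad x=n\eps,\qquad Q_n=n\bar g^TV^{-1}\bar g .
\]
Here $Q_n$ is the score statistic. Under {\bf A1} and $P_0$, the cumulant generating function of $g$ equals $z^TVz/2+O(|z|^3)$ near zero. Chernoff's bound, applied in each direction of an arbitrarily fine finite net of the sphere, gives
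\begin{equation}\label{score}
P_0(Q_n\ge Ax)\le\exp\{-(A/2+o(1))x\}\qquad\text{for each fixed }A>0 .
\end{equation}
We split $W_n=B+D$ into the contributions of ordinary and outlying observations:
\[
I=\{i:|g_i|>\eps^{-1/8}\},\qquad B=\sum_{i\notin I}\frac{\gamma_i^2}{w_i},\qquad D=\sum_{i\in I}\frac{\gamma_i^2}{w_i}.
\]

\begin{lemma}\label{upper}
Assume {\bf A1} and fix $\delta\in(0,1)$. Outside an event of $P_0$-probability $O(e^{-3x})$, the multiplier exists and
\begin{gather}
|t|^2\le C\eps,\qquad \max_{i\notin I}|\gamma_i|\le C\eps^{3/8},\qquad \sum_{i\in I}|g_i|^\nu\le Cx,\qquad W_n\le Cx,\label{rough}\\
(B+D)^2\le(1+\delta)BQ_n,\label{key}
\end{gather}
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
By \eqref{score} we may assume $Q_n\le8x$. Lemma \ref{mult} and \eqref{W} then give the first, second and fourth bounds in \eqref{rough}. Choose $\kappa$ with $E_0e^{2\kappa|g|^\nu}<\infty$. For large $n$,
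\[
E_0\exp\bigl(\kappa|g|^\nu1\{|g|>\eps^{-1/8}\}\bigr)\le1+C\exp(-\kappa\eps^{-\nu/8})\le e^{\eps}.
\]
By Markov's inequality, $\sum_{i\in I}|g_i|^\nu>4x/\kappa$ has probability at most $e^{-3x}$.

Next fix $\delta'>0$, and choose $K$ with $E_0[gg^T1\{|g|\le K\}]\succeq(1-\delta')V$. By Hoeffding's inequality,
\[
\sum_ig_ig_i^T1\{|g_i|\le K\}\succeq(1-2\delta')nV
\]
outside an event whose probability is exponentially small in $n$. Since $w_i=1+o(1)$ for $i\notin I$, we obtain $B\ge(1-3\delta')n\,t^TVt$. The Cauchy--Schwarz inequality gives $(B+D)^2=(n\,t^T\bar g)^2\le(n\,t^TVt)Q_n$. This proves \eqref{key} if $\delta'$ is small.
\end{proof}

The next lemma constructs null samples for which \eqref{key} is nearly an equality. They have one large weight. They also have $k$ small weights, which cost almost nothing and will be needed for majorization.

\begin{lemma}\label{lower}
Assume {\bf A1} and fix $\theta>0$. Let $k=0$ if $d=1$ and $b\ne0$, and let $k=\lceil n\eps^{\nu+2}\rceil$ otherwise.

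(a) For fixed $y,K>0$, there are events of $P_0$-probability at least $\exp\{-(\theta^2(1+y)^2/2+o(1))x\}$ on which $t$ exists and
\begin{gather*}
1/w_1=(\theta^2y+o(1))x,\qquad w_i=1+K+o(1)\quad(2\le i\le k+1),\\
\max_{i>k+1}|\gamma_i|\le C\eps^{3/8},\qquad\sum_{i>k+1}\gamma_i^2=(\theta^2+o(1))x .
\end{gather*}

(b) There are events of $P_0$-probability at least $\exp\{-(\theta^2/2+C_2\theta^\nu+o(1))x\}$, with $C_2$ independent of $\theta$, on which $t$ exists and $w_1=(\theta^2+o(1))\eps^{1/2}x^{1/\nu}$.

The $o(1)$ terms are uniform on these events.
\end{lemma}

\begin{proof}
Put $s=\theta\sqrt\eps$, so that $ns^2=\theta^2x$.

\emph{Step 1: the ordinary observations.} Fix $y\ge0$ and $u$ with $u^TVu=1$, and let $\zeta=(1+y)su$. We use Cram\'er's change of measure. Give $g$ the density
\[
m_n^{-1}e^{\zeta^Tg}1\{|g|\le\eps^{-1/8}\}
\]
with respect to its null law. On the truncation set $\zeta^Tg=O(\eps^{3/8})$, and $E_0[(1+|g|^2)1\{|g|>\eps^{-1/8}\}]=o(\eps)$. A Taylor expansion therefore gives $m_n=1+\zeta^TV\zeta/2+o(\eps)$. It also shows that the new law has mean $V\zeta+o(s)$, second moment matrix $V+o(1)$, and bounded fourth moments.

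By Chebyshev's inequality, with probability at least $1/2$ under the new law, the sums of $g_i$ and of $g_ig_i^T$ over $i>k+1$ are within $n^{2/3}$ of their means. On that event,
\begin{equation}\label{bulk}
\begin{gathered}
\max_{i>k+1}|g_i|\le\eps^{-1/8},\qquad\sum_{i>k+1}g_ig_i^T=n(V+o(1)),\\
\sum_{i>k+1}g_i=ns\bigl((1+y)Vu+o(1)\bigr).
\end{gathered}
\end{equation}
The likelihood ratio of the null law to the new law is then
\[
m_n^{\,n-k-1}\exp\Bigl(-\zeta^T\sum_{i>k+1}g_i\Bigr)=\exp\{-(\theta^2(1+y)^2/2+o(1))x\}.
\]
So \eqref{bulk} has at least half this probability under $P_0$.

Let $G_n(z)=(ns^2)^{-1}\sum_{i=1}^n\log(1+sz^Tg_i)$, with value $-\infty$ outside its domain. By \eqref{bulk}, the terms with $i>k+1$ converge, together with their gradient and uniformly on bounded sets, to $G(z)=(1+y)z^TVu-z^TVz/2$. Note that
\begin{equation}\label{quad}
G(z)-G(u)=y(z^TVu-1)-\tfrac12(z-u)^TV(z-u).
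\end{equation}

\emph{Step 2: proof of (a).} Take $v\in\HH$ with $v^TV^{-1}v=1$ and put $u=-V^{-1}v$, so that $u^TVu=1$ and $u^Tv=-1$. If $k>0$, we also need $v^+\in\HH$ with $u^Tv^+=1$. For $b=0$, take $v^+=-v$. For $b\ne0$ and $d\ge2$, the map sending $v$ to the slope part of $V^{-1}v$ is invertible on $\R^d$. We can thus choose $v$ so that the slope part of $u$ is not a multiple of $b$, and then $v^+$ exists.

In addition to \eqref{bulk}, we require
\[
|g_1-v/s|\le3,\qquad |g_i-Kv^+/s|\le3\quad(2\le i\le k+1).
\]
This event is independent of \eqref{bulk}. By Lemma \ref{far}, its probability is at least $\exp(-C(k+1)s^{-\nu})=e^{-o(x)}$.

On a small ball around $u$, the terms $2\le i\le k+1$ contribute $O(k/x)=o(1)$ to $G_n$ and to its gradient. The term $i=1$ is at most $o(1)$. Since $sg_1=-Vu+o(1)$, this term is finite only if $z^TVu<1+o(1)$, and it is $o(1)$ at $z=(1-\delta)u$ for fixed small $\delta>0$. By \eqref{quad}, on any small sphere $|z-u|=\eta$ we have
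\[
G_n(z)\le G(u)-\kappa\eta^2+o(1).
\]
This is less than $G_n((1-\delta)u)$ if $\delta$ is small enough and $n$ is large. The concave function $G_n$ therefore has its maximum inside the sphere. Hence $t$ exists and $t=s(u+o(1))$, which gives the claims for $i\ge2$. The stationarity equation reads
\[
yVu+o(1)+\frac{v+o(1)}{ns^2w_1}=0 .
\]
Multiplying by $u^T$ gives $1/w_1=(y+o(1))ns^2$.

\emph{Step 3: proof of (b).} Use Step 1 with $k=0$, $y=0$ and $u=+V^{-1}v$, and require $|g_1-\theta x^{1/\nu}v|\le3$. Lemma \ref{far} gives the stated probability. Near $u$, the first term of $G_n$ is $O(x^{-1}\log n)=o(1)$. By \eqref{quad}, $G$ has its unconstrained maximum at $u$. As before $t=s(u+o(1))$, and $u^Tv=1$ gives the value of $w_1$.
\end{proof}

We say that $\phi$ is \emph{slow} if $\phi(w)/(w^{\nu+1}\sqrt{\log w})\to0$ as $w\to\infty$, and \emph{fast} if this ratio tends to infinity. For $c<\infty$ define
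\[
\rho(c)=\inf_{y>0}\frac{(1+y)^2}{1+2cy}=
\begin{cases}1,&c\le1,\\ (2c-1)/c^2,&c>1.\end{cases}
\]
For $c>1$ the infimum is attained at $y=1-1/c$.

\begin{theorem}\label{th:null}
Assume {\bf A1} and $c<\infty$, and let $x=\lambda nr_n$. Then
\[
\lim_{n\to\infty}-\frac1x\log P_0(T_n^\phi\ge x)=
\begin{cases}\rho(c)/2&\text{if $\phi$ is slow},\\ 0&\text{if $\phi$ is fast},\end{cases}
\]
uniformly for $\lambda$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{proof}
Since the probability is monotone in $\lambda$, it suffices to treat fixed $\lambda$. Recall that $\phi\ge0$ and that $2\phi(w)\sim(w-1)^2$ as $w\to1$.

Let $\phi$ be slow. On the event of Lemma \ref{lower}(a),
\[
T_n^\phi\ge(1+2cy+o(1))\theta^2x .
\]
Take $\theta^2=(1+\delta)/(1+2cy)$, let $\delta\to0$ and optimize over $y$. This shows that the upper limit is at most $\rho(c)/2$.

For the converse, work on the event of Lemma \ref{upper}. The indices outside $I$ contribute $(1+o(1))B$ to $T_n^\phi$. Considering separately small, intermediate and large $w$, we have for $0<w\le n$
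\[
\frac{\phi(w)}w\le(c+\delta)\frac{(w-1)^2}w+C_\delta|w-1|+\delta\sqrt{\log n}\,|w-1|^\nu .
\]
By \eqref{rough},
\[
\sum_{i\in I}|\gamma_i|\le C\eps^{1/2}x,\qquad
\sum_{i\in I}|\gamma_i|^\nu\le C\eps^{\nu/2}x\le\frac{Cx}{\sqrt{\log n}} .
\]
In particular all $w_i\le n$, and $T_n^\phi\le B+2cD+C\delta x$ for large $n$. By \eqref{key} and the definition of $\rho$, with $y=D/B$,
\[
\rho(c)(B+2cD)\le(1+\delta)Q_n .
\]
(If $B=0$, then $D=0$ and this is trivial.) So $T_n^\phi\ge x$ forces $Q_n\ge\rho(c)(1-C\delta)x/(1+\delta)$. Apply \eqref{score} and let $\delta\to0$.

Now let $\phi$ be fast. On the event of Lemma \ref{lower}(b), $w_1\to\infty$ and $w_1^\nu\sqrt{\log w_1}\ge\kappa x$, with $\kappa$ depending on $\theta$. Hence $T_n^\phi\ge2\phi(w_1)/w_1\ge x$ for large $n$. Let $\theta\to0$.
\end{proof}

\subsection{Power at degenerate alternatives}

The power approximation of \cite[Theorem 4]{fel21} assumes that some $\tau$ solves $E_*[g/(1+\tau^Tg)]=0$. Under {\bf A1} and {\bf A2} there is no solution with $1+\tau^Tg>0$ almost surely. Indeed, positivity and Lemma \ref{far} with $v=-\mu$ give $\tau^T\mu\le0$. The equation gives $\tau^T\mu=E_*[(\tau^Tg)^2/(1+\tau^Tg)]$. Thus $\tau=0$ and $\mu=0$, a contradiction. The following theorem describes what happens instead.

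\begin{theorem}\label{th:alt}
Assume {\bf A1} and {\bf A2}. There are constants $C_0$ and $C(m)$ such that, for each fixed $m\ge1$, with $P_*$-probability tending to one,
\begin{equation}\label{alt}
\begin{gathered}
|t|\le C_0r_n,\qquad\max_iw_i\le C_0,\qquad\sum_i|\gamma_i|^m\le C(m)\,nr_n^m,\\
nr_n/C_0\le W_n\le C_0nr_n .
\end{gathered}
\end{equation}
If $d=1$ and $b\ne0$, we also have $\max_i\gamma_i\le C_0r_n$ with probability tending to one. Moreover, $T_n^\phi=(2c+o_P(1))W_n$ whenever $c<\infty$.
\end{theorem}

\begin{proof}
All statements hold with probability tending to one. We have $\max_i|g_i|\le C/r_n$ by {\bf A1}, $|\bar g-\mu|\le r_n$ by Chebyshev's inequality, and $|t|\le C$ by Lemma \ref{mult}.

Since $\HH$ is an open cone in $\R^d$, it contains a basis of unit vectors $v_1,\dots,v_d$ such that $-\mu=\sum_j\sigma_jv_j$ with all $\sigma_j>0$. Take $M=\kappa/r_n$ with $C_1\kappa^\nu\le1/2$. By Lemma \ref{far}, each ball $|g-Mv_j|\le3$ has probability at least $n^{-1/2}$, so it contains an observation. As $w_i>0$ for this observation, $t^Tv_j\ge-Cr_n$. On the other hand, $t^T\bar g\ge0$ by \eqref{W}, so
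\[
\sum_j\sigma_jt^Tv_j=-t^T\mu\le Cr_n .
\]
Thus $|t^Tv_j|\le Cr_n$ for all $j$, and the slope part of $t$ is $O(r_n)$. Since $\mu\in\R^d$, \eqref{W} gives $W_n\le Cnr_n$.

If there is an intercept, write $1/w_i=1-\gamma_i+\gamma_i^2/w_i$ in $\sum_ig_i/w_i=0$ to obtain
\[
\widehat Vt=\bar g+\frac1n\sum_ig_i\frac{\gamma_i^2}{w_i}.
\]
The first coordinate of $g_i$ is bounded by one in absolute value, and that of $\mu$ is zero. Hence the first coordinate of $\widehat Vt$ is $O(r_n)$. As $\widehat V$ converges to a positive definite matrix, the first coordinate of $t$ is also $O(r_n)$. The first line of \eqref{alt} now follows, using the law of large numbers for $|g_i|^m$.

For the lower bound on $W_n$, take $z=\kappa r_n\mu$ with $\kappa$ so small that $|z^Tg_i|\le1/2$ for all $i$. Then
\begin{equation}\label{dual}
W_n\ge\sum_i\log w_i\ge\sum_i\log(1+z^Tg_i)\ge nz^T\bar g-Cn|z|^2,
\end{equation}
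and the right side is at least $nr_n/C$.

Suppose $d=1$ and $b\ne0$. The bounds just proved give $t^T\mu>0$, and $b^T\mu>0$ by {\bf A2}. So the slope part of $t$ is a positive multiple of $b$. Since $\eta(Y-\pi(\eta))\le1$ for all $\eta$, the variable $b^Tg$ is bounded above. Hence $\gamma_i\le C|t|\le Cr_n$.

Finally, if $c<\infty$ and $\delta>0$, then for $0<w\le C_0$
\[
\frac{|\phi(w)-c(w-1)^2|}w\le\delta\frac{(w-1)^2}w+C_\delta(w-1)^2 .
\]
Therefore $|T_n^\phi-2cW_n|\le2\delta W_n+O(nr_n^2)$, which proves the last claim.
\end{proof}

We can now compute the efficiencies.

\begin{theorem}\label{th:eff}
Assume {\bf A1} and {\bf A2}. Then
\[
-\log L_n(\mathrm{ELRT})=(1+o_P(1))W_n .
\]
If $c<\infty$ and $\phi$ is slow, the efficiency of $T_n^\phi$ is
\[
e(c)=\begin{cases}c,&c\le1,\\ 2-1/c,&c>1.\end{cases}
\]
If $c<\infty$ and $\phi$ is fast, the efficiency is zero.
\end{theorem}

\begin{proof}
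By Theorem \ref{th:alt}, $T_n^\phi/(nr_n)$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. For slow $\phi$, Theorem \ref{th:null} gives
\[
-\log L_n(T^\phi)=(\rho(c)/2+o_P(1))T_n^\phi=(c\rho(c)+o_P(1))W_n,
\]
and $c\rho(c)=e(c)$. For fast $\phi$ it gives $o_P(W_n)$. The function $\phi$ of the ELRT is slow and has $c=1$.
\end{proof}

The power-divergence family \cite{crre84} is
\[
\phi_a(w)=\frac{w^{a+1}-w-a(w-1)}{a(a+1)},
\]
with limits taken at $a=0$ and $a=-1$. For $a>-1$ we have $c=1/(1+a)$. The function $\phi_a$ is slow for $a\le\nu$ and fast for $a>\nu$. Its efficiency is therefore
\begin{equation}\label{ea}
e_a=\begin{cases}1-a,&-1<a\le0,\\ 1/(1+a),&0\le a\le\nu,\\ 0,&a>\nu.\end{cases}
\end{equation}
The supremum of these values is $2$. Our main result shows that no monotone statistic does better.

\begin{theorem}\label{th:bound}
Assume {\bf A1} and {\bf A2}, and fix $\delta>0$. With $P_*$-probability tending to one, simultaneously for all monotone statistics $S_n$,
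\[
L_n(S)\ge\exp\{-(2+\delta)W_n\}.
\]
Consequently, no monotone statistic has efficiency greater than $2$, and every one satisfies $-\log L_n(S)=O_P(n/(\log n)^{1/\nu})$. The constant $2$ cannot be reduced.
\end{theorem}

\begin{proof}
Fix $\lambda>0$ and put $\eps=\lambda r_n$ and $x=n\eps$. Consider an observed sample that satisfies $W_n\le x$ and the bounds of Theorem \ref{th:alt} for $m=1,2,3\nu+5$. Put $\xi_i=np_i=1/w_i$. Consider also any sample in the event of Lemma \ref{lower}(a) with
\[
y=1,\qquad\theta^2=1+\delta,\qquad K=2C_0,
\]
and mark its quantities with a tilde. We show that $\tilde p$ majorizes $p$ for all large $n$, by checking \eqref{maj} in three ranges of $h$. We use the identity $\xi_i-1=-\gamma_i+\gamma_i^2/w_i$.

\emph{Case $|h-1|\le\eps^{2/3}$.} For the observed sample,
\[
\sum_i(\xi_i-h)_+\le\sum_i|\gamma_i|+W_n+n\eps^{2/3}=O(n\eps^{2/3}).
\]
For $i>k+1$ we have $|\tilde\xi_i-1|\ge\kappa\eps^{-3/8}\tilde\gamma_i^2$. Since $\sum_i\tilde\xi_i=n$,
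\[
\sum_i(\tilde\xi_i-h)_+\ge\frac12\sum_i|\tilde\xi_i-1|-n\eps^{2/3}\ge\kappa n\eps^{5/8}-n\eps^{2/3}.
\]
This proves \eqref{maj}, because $5/8<2/3$.

\emph{Case $h>1+\eps^{2/3}$.} We may assume that $J=\{i:\xi_i>h\}$ is nonempty. On $J$ we have $|\gamma_i|\ge\eps^{2/3}/2$. Hence
\begin{align*}
\sum_i(\xi_i-h)_+&\le\sum_{i\in J}(\xi_i-1)+1-h\le2\eps^{-2/3}\sum_i\gamma_i^2+W_n+1-h\\
&\le x+O(n\eps^{4/3})-h\le\tilde\xi_1-h,
\end{align*}
because $\tilde\xi_1=(1+\delta+o(1))x$.

\emph{Case $h<1-\eps^{2/3}$.} The two vectors have the same sum, so \eqref{maj} is equivalent to
\[
\sum_i(h-\tilde\xi_i)_+\ge\sum_i(h-\xi_i)_+ .
\]
We may assume that some $\xi_i<h$. Then $h>1/C_0$, and every such index has $\gamma_i\ge1-\xi_i>\eps^{2/3}$. By Theorem \ref{th:alt} this is impossible if $d=1$ and $b\ne0$, so $k=\lceil n\eps^{\nu+2}\rceil$. With $m=3\nu+5$,
\[
\sum_i(h-\xi_i)_+\le\eps^{-2(m-1)/3}\sum_i|\gamma_i|^m=O(n\eps^{\nu+7/3})=o(k).
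\]
On the other hand, $\tilde\xi_i\le1/(2C_0)$ for $2\le i\le k+1$, so $\sum_i(h-\tilde\xi_i)_+\ge k/(2C_0)$.

Thus every monotone statistic is at least its observed value on the whole event of Lemma \ref{lower}(a). It follows that
\[
L_n(S)\ge\exp\{-(2(1+\delta)+o(1))x\}.
\]
By \eqref{alt}, we can choose $\lambda$ from a fixed finite grid so that $W_n\le x\le(1+\delta)W_n$. Since $\delta$ is arbitrary, this proves the inequality. The other claims follow from Theorem \ref{th:eff}, \eqref{alt} and \eqref{ea}.
\end{proof}

In particular, all monotone statistics have zero Bahadur slope. This loss is not inherent in the testing problem. Under $P_*$ we have $Q_n/n\to\mu^TV^{-1}\mu>0$, while $P_0(|\bar g|\ge\kappa)$ is exponentially small. So the attained level of the score test is exponentially small in $n$.

Neither monotonicity nor {\bf A2} can be dropped from the bound on the order of $-\log L_n$. First, $W_n^2/\sum_i\gamma_i^2$ is a symmetric function of the weights. By \eqref{alt} it is at least $\kappa n$ with $P_*$-probability tending to one. It is also at most $n\bar g^T\widehat V^{-1}\bar g$, so by Lemma \ref{mult} its attained level is exponentially small.

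Second, suppose that the intercept coordinate of $\mu$ is nonzero, or that $b^T\mu<0$. Then a small multiple $z$ of the intercept direction, or of $-b$, satisfies $z^T\mu>0$ and $z^Tg\ge-1/2$ almost surely. By \eqref{dual}, the ELRT statistic is then at least $\kappa n$ with probability tending to one. Since it is at most $Cn|\bar g|^2$ on the event of Lemma \ref{mult}, its attained level is exponentially small. Thus {\bf A2} describes exactly where the ELRT has zero slope, apart from the boundary case $b\ne0$, $\mu\in\R^d$, $b^T\mu=0$.

Let us translate the bound into sample sizes. Fix a power $\pi^*\in(0,1)$, and let $N_S(\alpha)$ be the least $n$ with $P_*(L_n(S)\le\alpha)\ge\pi^*$. For fixed $n$ we have $P_0(L_n(S)\le\alpha)\le\alpha$ and $P_*\ll P_0$. Hence $N_S(\alpha)\to\infty$ as $\alpha\to0$. Put $\ell=\log(1/\alpha)$. Under {\bf A1} and {\bf A2}, Theorem \ref{th:bound} gives $\ell\le Cnr_n$ at $n=N_S(\alpha)$ for small $\alpha$. Every monotone statistic therefore needs
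\[
N_S(\alpha)\ge\kappa\,\ell\,(\log\ell)^{1/\nu}.
\]
By contrast, the score test needs $O(\ell)$ observations. The sample size formula of \cite{fel21}, where it is defined, is also of order $\ell$.

\section{Gaussian covariates}

The simulations in \cite{fel21} use a Gaussian covariate and orders $a$ from $-1$ to $3$. For Gaussian covariates we can identify the constant in $W_n$. We can also treat the order $a=-1$, for which $\phi_{-1}(w)=w-1-\log w$ and $c=\infty$.

Let $\Sigma$ be the covariance matrix of $Z$, and let $\omega$ be the essential supremum of $|Y-\pi(X^T\beta_0)|$. Thus $\omega=1$ if $b\ne0$, and $\omega=1/2$ if $\beta_0=0$. Put $\Lambda=(\mu^T\Sigma^{-1}\mu)^{1/2}/\omega$.

\begin{theorem}\label{th:gauss}
Assume that $Z$ is nonsingular Gaussian and that {\bf A2} holds.

(a) Under $P_*$, $W_n=(\Lambda+o_P(1))\,n/\sqrt{2\log n}$.

(b) The power-divergence statistic of order $a=-1$ has efficiency $2$.
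\end{theorem}

\begin{proof}
An invertible linear change of $Z$, with the corresponding change of coefficients, preserves the weights, {\bf A2} and $\Lambda$. So we may assume that $\Sigma$ is the identity. Put $R=\sqrt{2\log n}$ and $v_0=-\mu/|\mu|$, and fix a small $\delta>0$.

(a) Let $v\in\HH$ be a unit vector and let $M=(1-\delta)\omega R$. Use the event in the proof of Lemma \ref{far}. When $b=0$, use the value of $Y$ for which $|Y-\pi(X^T\beta_0)|=\omega$, reversing the sign of $Z$ if that value is $0$. This event has probability $n^{-(1-\delta)^2+o(1)}$. With probability tending to one, some $g_i$ is therefore within distance $3$ of $Mv$. Since $w_i>0$, $|t|=o_P(1)$ and $\delta$ is arbitrary,
\begin{equation}\label{feas}
\omega R\,t^Tv\ge-1-o_P(1).
\end{equation}
Taking $v=v_0$ and using $W_n=n\,t^T\mu+O_P(\sqrt n)$ gives the upper bound.

For the lower bound, note that $\max_i|g_i|\le(1+o_P(1))\omega R$. So $z=-(1-\delta)v_0/(\omega R)$ satisfies $\max_i|z^Tg_i|\le1-\delta/2$ with probability tending to one. Then \eqref{dual} holds with a constant depending on $\delta$, and it gives $W_n\ge(1-\delta-o_P(1))\Lambda n/R$.

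(b) Let $u_n$ be the slope part of $\omega Rt$. By (a), $u_n^Tv_0\to-1$ in probability. Let $v_1\in\R^d$ be a unit vector orthogonal to $v_0$. For small $\eta>0$, we can apply \eqref{feas} to $v_0\cos\eta\pm v_1\sin\eta$, obtaining $|u_n^Tv_1|\le\tan(\eta/2)+o_P(1)$. Hence $|u_n|\to1$ in probability.

Therefore, with probability tending to one, $w_i<\delta$ implies $|Z_i|\ge(1-2\delta)R$. By Markov's inequality, at most $n^{4\delta}$ indices have this property, again with probability tending to one. So the indices with $n^{5\delta-1}\le w_i<\delta$ contribute at most $n^{1-\delta}$ to $\sum_i\gamma_i^2/w_i$. Those with $w_i\ge\delta$ contribute $O(nr_n^2)$. Both amounts are $o(W_n)$. The remaining indices satisfy
\[
\frac{\phi_{-1}(w_i)}{w_i}\ge\bigl((1-5\delta)\log n-1\bigr)\frac{\gamma_i^2}{w_i}.
\]
Since $\delta$ is arbitrary,
\begin{equation}\label{minus}
T_n^{\phi_{-1}}\ge(2-o_P(1))W_n\log n\qquad\text{under }P_* .
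\end{equation}

Under $P_0$ we use the inequality
\[
\phi_{-1}(w)\le(w-1)^2\bigl(\tfrac12+(\log(1/w))_+\bigr).
\]
It follows from $\phi_{-1}''\le1$ for $w\ge1$, and from the power series in $1-w$ for $w<1$. Since $w_i\ge1/n$, on the event of Lemma \ref{upper} we have $T_n^{\phi_{-1}}\le2D\log n+Cx$. Also $4D\le(1+\delta)Q_n$ by \eqref{key}. Now \eqref{score}, with $\delta\to0$, gives
\[
P_0(T_n^{\phi_{-1}}\ge2x\log n)\le\exp\{-(2+o(1))x\}.
\]
By monotonicity this is uniform for $x/(nr_n)$ in compact subsets of $(0,\infty)$. Together with \eqref{minus}, it yields $-\log L_n(T^{\phi_{-1}})\ge(2-o_P(1))W_n$. Theorem \ref{th:bound} gives the reverse inequality.
\end{proof}

Under the assumptions of Theorem \ref{th:gauss}, let $S_n$ have efficiency $e\in(0,\infty)$. Then $-\log L_n(S)=(e\Lambda+o_P(1))n/\sqrt{2\log n}$. As $n\to\infty$, the power at level $\alpha=\exp(-\ell)$ tends to one if $e\Lambda n/(\ell\sqrt{2\log n})$ stays above $1+\delta$. It tends to zero if this ratio stays below $1-\delta$. Hence, for every $\pi^*\in(0,1)$,
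\[
N_S(\alpha)\sim\frac{\log(1/\alpha)\sqrt{2\log\log(1/\alpha)}}{e\,\Lambda}\qquad(\alpha\to0).
\]
The efficiency is thus the limit of $N_{\mathrm{ELRT}}(\alpha)/N_S(\alpha)$. The order $a=-1$ asymptotically halves the sample size of the ELRT, and by Theorem \ref{th:bound} no monotone statistic saves more. Table \ref{tab} lists the efficiencies for the orders simulated in \cite{fel21}.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccccccccc|}
\hline
$a$&$-1$&$-0.5$&$-0.25$&$-0.125$&$0$&$0.5$&$0.67$&$1$&$1.5$&$3$\\
\hline
$e_a$&$2$&$1.5$&$1.25$&$1.125$&$1$&$0.667$&$0.599$&$0.5$&$0.4$&$0$\\
\hline
\end{tabular}
\caption{Efficiency relative to the ELRT for Gaussian covariates and degenerate alternatives.}
\label{tab}
\end{table}

The orders between $0.67$ and $1.5$ kept the nominal level best in those simulations. At degenerate alternatives, as the level tends to zero, they need between $1.67$ and $2.5$ times as many observations as the ELRT.

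\section{Conclusions}

For covariates satisfying {\bf A1} and degenerate alternatives, we have determined how far empirical phi-divergence tests can improve on the ELRT. For slowly growing $\phi$ with $\phi(0)<\infty$, the efficiency depends only on $\phi(0)/\phi''(1)$. Its supremum is $2$, and passing to arbitrary Schur-convex functions of the weights does not raise it. None of these tests reaches the exponential rate of the score test.

These results concern exactly calibrated tests. For $-1<a<0$, Theorem \ref{th:null} gives the null tail $\exp\{-(1-a^2+o(1))x/2\}$ at thresholds $x$ of order $nr_n$, so chi-square critical values are too small in this range. The small parameter in the proofs is a power of $1/\log n$, and we make no claim about the accuracy of the limits in moderate samples. We have not determined the relative efficiencies at alternatives outside {\bf A2}.

\begin{thebibliography}{99}

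\bibitem{bah67}
R.R. Bahadur. Rates of convergence of estimates and test statistics. \emph{Annals of Mathematical Statistics}, 38:303--324, 1967.

\bibitem{bamapa15}
N. Balakrishnan, N. Mart\'{\i}n, and L. Pardo. Empirical phi-divergence test statistics for testing simple and composite null hypotheses. \emph{Statistics}, 49:951--977, 2015.

\bibitem{crre84}
N. Cressie and T.R.C. Read. Multinomial goodness-of-fit tests. \emph{Journal of the Royal Statistical Society Series B}, 46:440--464, 1984.

\bibitem{fel21}
A. Felipe, P. Garc\'{\i}a-Segador, N. Mart\'{\i}n, P. Miranda, and L. Pardo. Empirical phi-divergence test statistics in the logistic regression model. arXiv:2112.01636, 2021.

\bibitem{ghch19}
S. Ghosh and S. Chaudhuri. Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396, 2019.

\bibitem{hava08}
P. Harremo\"es and I. Vajda. On the Bahadur-efficient testing of uniformity by means of the entropy. \emph{IEEE Transactions on Information Theory}, 54:321--331, 2008.

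\bibitem{kit01}
Y. Kitamura. Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica}, 69:1661--1672, 2001.

\bibitem{kisash12}
Y. Kitamura, A. Santos, and A.M. Shaikh. On the asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica}, 80:413--423, 2012.

\bibitem{maolar11}
A.W. Marshall, I. Olkin, and B.C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, New York, 2011.

\bibitem{ots10}
T. Otsu. On Bahadur efficiency of empirical likelihood. \emph{Journal of Econometrics}, 157:248--256, 2010.

\bibitem{owe01}
A.B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, Boca Raton, 2001.

\bibitem{qila94}
J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Annals of Statistics}, 22:300--325, 1994.

\bibitem{quro85}
M.P. Quine and J. Robinson. Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. \emph{Annals of Statistics}, 13:727--742, 1985.

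\bibitem{sch07}
S.M. Schennach. Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics}, 35:634--672, 2007.

\end{thebibliography}

\end{document}
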